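# A short convergence proof for the Lanczos method on the cubic regularization model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lanczos method for the cubic regularization model minimizes the model over a growing Krylov subspace. Jia, Liang, Shen and Zhang proved finite termination and explicit linear convergence bounds for this method, provided that the gradient is not orthogonal to the eigenspace of the smallest eigenvalue of the Hessian. Their proof combines a quasi-optimality lemma with Bernstein's theorem on best polynomial approximation. In this paper, we give a self-contained proof that needs neither. It evaluates the model at one normalized Chebyshev vector and estimates the result by a one-line scalar inequality. Under the same assumption, it gives the original constants at every step, together with a sharper intermediate bound. We also derive their characterization of the model by a quadratic eigenvalue problem from a single matrix identity, valid in both the easy and the hard case.

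**Key words.** Cubic regularization, Lanczos method, Krylov subspace, Chebyshev polynomial, Quadratic eigenvalue problem

**AMS subject classifications.** 90C30, 65K05, 65F15

## 1 Introduction

For a symmetric matrix $H\in\mathbb R^{n\times n}$, a vector $\boldsymbol g\in\mathbb R^n$ and a parameter $\sigma>0$, consider the model

$$\min_{\boldsymbol h\in\mathbb R^n}\left\{m(\boldsymbol h):=\boldsymbol g^{\rm T}\boldsymbol h+\frac12\boldsymbol h^{\rm T}H\boldsymbol h+\frac\sigma3\|\boldsymbol h\|_2^3\right\},\tag{1.1}$$

which determines the step in the cubic regularization of Newton's method [5, 13]. For large $n$, Cartis, Gould and Toint [5] adapt the Lanczos method for the trust-region subproblem (TRS) [8] and compute

$$\boldsymbol h_\ell\in\operatorname*{argmin}_{\boldsymbol h\in\mathcal K_\ell(H,\boldsymbol g)}m(\boldsymbol h),\qquad \mathcal K_\ell(H,\boldsymbol g)=\{p(H)\boldsymbol g:\ \deg p\le\ell\}.\tag{1.2}$$

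The convergence of such methods has been studied mostly for TRS. Zhang, Shen and Li [15] use best polynomial approximation. Analyses by Chebyshev polynomials appear in [10], in [14] for convex problems, and in [16] for a related constrained eigenvalue problem; see [6] for further refinements. Carmon and Duchi [3, 4] obtain linear and sublinear rates for both TRS and (1.1).

The main convergence theorem of Jia, Liang, Shen and Zhang [9, Theorem 4.1] sharpens the linear rate stated in [3, 4]. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $H$, let $\mathcal E_1$ be the eigenspace of $\theta_1$, and let $\boldsymbol h_{\rm opt}$ be a global minimizer of (1.1). Put

$$\lambda_{\rm opt}=\sigma\|\boldsymbol h_{\rm opt}\|_2,\qquad H_{\rm opt}=H+\lambda_{\rm opt}I_n,\qquad \tau=\dim\operatorname{span}\{\boldsymbol g,H\boldsymbol g,H^2\boldsymbol g,\dots\}.$$

The theorem says that if $\boldsymbol g\not\perp\mathcal E_1$, then $\boldsymbol h_\tau=\boldsymbol h_{\rm opt}$ and, for $1\le\ell<\tau$,

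$$0\le m(\boldsymbol h_\ell)-m(\boldsymbol h_{\rm opt})\le2\|H_{\rm opt}\|_2\zeta_\ell^2,\qquad \|\boldsymbol h_\ell-\boldsymbol h_{\rm opt}\|_2\le2\sqrt\kappa\,\zeta_\ell,\tag{1.3}$$

where

$$\kappa=\frac{\theta_n+\lambda_{\rm opt}}{\theta_1+\lambda_{\rm opt}},\qquad \phi=\frac{\kappa+1}{\kappa-1},\qquad \zeta_\ell=\frac{2\|\boldsymbol g\|_2}{\theta_n-\theta_1}\cdot\frac{\big(\phi+\sqrt{\phi^2-1}\big)^{-\ell}}{\phi^2-1}.\tag{1.4}$$

The proof in [9] first bounds both errors by the Euclidean distance from $\boldsymbol h_{\rm opt}$ to the Krylov subspace, through two separate expansions of $m$. It then bounds this distance by Bernstein's exact formula [2] for the best uniform approximation of $1/(x-\phi)$. Termination is obtained by comparing two secular equations.

Our aim is to prove this theorem without these steps. We take a Chebyshev vector $\boldsymbol v\in\mathcal K_\ell(H,\boldsymbol g)$ with the same norm as $\boldsymbol h_{\rm opt}$. The key observation is that $m(\boldsymbol v)-m(\boldsymbol h_{\rm opt})$ is at most an explicit multiple of $-\boldsymbol g^{\rm T}\boldsymbol v$. Since the norm of $\boldsymbol v$ is known, the Cauchy–Schwarz inequality finishes the estimate. For $\boldsymbol g\not\perp\mathcal E_1$ and $\theta_1<\theta_n$, this gives

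$$m(\boldsymbol h_\ell)-m(\boldsymbol h_{\rm opt})\le\frac{2\|\boldsymbol g\|_2\|\boldsymbol h_{\rm opt}\|_2}{T_{\ell+1}(\phi)^2-1},$$

which implies (1.3). Normalizing a trial vector is an idea from [9, 15], and the closest earlier argument, that of [3], uses a rescaled Chebyshev vector. Our contribution is the estimate through $-\boldsymbol g^{\rm T}\boldsymbol v$. Remark 4.2 explains why the usual Chebyshev estimates do not give (1.3).

The paper is arranged as follows. Section 2 proves the standard facts about (1.1) that we need. Section 3 gives a short proof of the other principal result of [9], the reformulation of (1.1) as a quadratic eigenvalue problem (QEP). Section 4, which does not depend on section 3, proves the convergence theorem, and section 5 concludes.

**Notation.** Vectors are written in bold, and $A^\dagger$ is the Moore–Penrose inverse of $A$. We write $A\succeq0$ ($A\succ0$) if $A$ is symmetric positive semidefinite (definite). The Chebyshev polynomial $T_k$ of degree $k$ satisfies $T_k(\cos\omega)=\cos k\omega$ and $T_k(\cosh\omega)=\cosh k\omega$; no other property of it is used. As in the notation and convergence proof of [9], the index $\ell$ in (1.2) is the polynomial degree (see Remark 4.3). Arithmetic is exact throughout.

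## 2 The cubic regularization model

Since $m$ is continuous and coercive, the minima in (1.1) and (1.2) are attained. The next lemma is standard (see [5, Theorem 3.1], [13] and, for TRS, [12]). We include its proof for completeness.

**Lemma 2.1.** *Any global minimizer $\boldsymbol h_{\rm opt}$ of (1.1) satisfies*

$$H_{\rm opt}\boldsymbol h_{\rm opt}=-\boldsymbol g,\qquad H_{\rm opt}\succeq0,\tag{2.1}$$

*and for every $\boldsymbol h\in\mathbb R^n$,*

$$m(\boldsymbol h)-m(\boldsymbol h_{\rm opt})\ge\frac12(\boldsymbol h-\boldsymbol h_{\rm opt})^{\rm T}H_{\rm opt}(\boldsymbol h-\boldsymbol h_{\rm opt}),\tag{2.2}$$

*with equality when $\|\boldsymbol h\|_2=\|\boldsymbol h_{\rm opt}\|_2$. If $\boldsymbol g\not\perp\mathcal E_1$, then $H_{\rm opt}\succ0$, and $\boldsymbol h_{\rm opt}$ is nonzero and unique.*

*Proof.* The equation in (2.1) is $\nabla m(\boldsymbol h_{\rm opt})=\boldsymbol 0$. Completing the square with it gives

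$$m(\boldsymbol h)=\frac12(\boldsymbol h-\boldsymbol h_{\rm opt})^{\rm T}H_{\rm opt}(\boldsymbol h-\boldsymbol h_{\rm opt})+\psi(\|\boldsymbol h\|_2)+\text{const},\qquad \psi(r)=\frac\sigma3r^3-\frac{\lambda_{\rm opt}}2r^2.$$

As $\psi'(r)=\sigma r(r-\|\boldsymbol h_{\rm opt}\|_2)$, the minimum of $\psi$ on $[0,\infty)$ is at $\|\boldsymbol h_{\rm opt}\|_2$. This proves (2.2) and its equality case.

For a unit vector $\boldsymbol u$, the equality case applies to the reflection $\boldsymbol h=\boldsymbol h_{\rm opt}-2(\boldsymbol u^{\rm T}\boldsymbol h_{\rm opt})\boldsymbol u$ and gives $(\boldsymbol u^{\rm T}\boldsymbol h_{\rm opt})^2\,\boldsymbol u^{\rm T}H_{\rm opt}\boldsymbol u\ge0$. If $\boldsymbol h_{\rm opt}\ne\boldsymbol 0$, then $H_{\rm opt}\succeq0$ follows by continuity in $\boldsymbol u$. If $\boldsymbol h_{\rm opt}=\boldsymbol 0$, then $\boldsymbol g=\boldsymbol 0$ and $\boldsymbol u^{\rm T}H_{\rm opt}\boldsymbol u=\lim_{t\to0}2m(t\boldsymbol u)/t^2\ge0$.

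If $H_{\rm opt}$ is singular, its null space is $\mathcal E_1$, and (2.1) forces $\boldsymbol g\perp\mathcal E_1$. Thus $\boldsymbol g\not\perp\mathcal E_1$ implies $H_{\rm opt}\succ0$. In that case $\boldsymbol h_{\rm opt}$ is nonzero by (2.1) and unique by (2.2). □

The derivation of (2.2) used only stationarity, so (2.1) is also sufficient for global optimality.

## 3 The associated quadratic eigenvalue problem

Eigenvalue formulations are given in [1, 7] for norm-constrained quadratic problems and in [11] for (1.1). The formulation of [9] uses

$$G(\lambda)=\begin{bmatrix}\lambda^2&\sigma\boldsymbol g^{\rm T}\\ \sigma\boldsymbol g&(H+\lambda I_n)^2\end{bmatrix},$$

whose eigenpairs are the pairs $(\lambda,\boldsymbol z)$ with $G(\lambda)\boldsymbol z=\boldsymbol 0$ and $\boldsymbol z\ne\boldsymbol 0$. It is analyzed there by expanding $\det G(\lambda)$ and locating the roots case by case. We observe instead that $G(\lambda_{\rm opt})$ is the Gram matrix of $n+1$ vectors in $\mathbb R^n$.

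**Theorem 3.1.** ([9, Theorems 3.1 and 3.2]) *For any instance of (1.1), $\lambda_{\rm opt}$ is the largest real eigenvalue of $G(\lambda)$. Let $[\alpha;\boldsymbol y]\in\mathbb R^{n+1}$ be a corresponding unit eigenvector.*

*(i) If $\alpha\ne0$, then $\boldsymbol h_{\rm opt}=H_{\rm opt}\boldsymbol y/(\sigma\alpha)$.*

*(ii) If $\alpha=0$, then $\lambda_{\rm opt}=-\theta_1$, $\boldsymbol y\in\mathcal E_1$, and both vectors $-H_{\rm opt}^\dagger\boldsymbol g\pm\eta\boldsymbol y$ are global minimizers, where $\eta=\big(\lambda_{\rm opt}^2/\sigma^2-\|H_{\rm opt}^\dagger\boldsymbol g\|_2^2\big)^{1/2}$.*

*Proof.* Let $F=[-\sigma\boldsymbol h_{\rm opt},\ H_{\rm opt}]\in\mathbb R^{n\times(n+1)}$. By (2.1),

$$G(\lambda_{\rm opt}+t)=F^{\rm T}F+2t\begin{bmatrix}\lambda_{\rm opt}&0\\0&H_{\rm opt}\end{bmatrix}+t^2I_{n+1}.$$

This matrix is singular for $t=0$ and positive definite for $t>0$, which proves the first claim. Its null vectors at $t=0$ are those of $F$, so $H_{\rm opt}\boldsymbol y=\sigma\alpha\boldsymbol h_{\rm opt}$. This gives (i).

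If $\alpha=0$, then $H_{\rm opt}\boldsymbol y=\boldsymbol 0$, so $\lambda_{\rm opt}=-\theta_1$ and $\boldsymbol y\in\mathcal E_1$. The vector $-H_{\rm opt}^\dagger\boldsymbol g$ is the orthogonal projection of $\boldsymbol h_{\rm opt}$ onto the range of $H_{\rm opt}$. Hence it is orthogonal to $\boldsymbol y$, and $\eta$ is real. Each vector $\boldsymbol h$ in (ii) therefore satisfies $\|\boldsymbol h\|_2=\|\boldsymbol h_{\rm opt}\|_2$ and $H_{\rm opt}(\boldsymbol h-\boldsymbol h_{\rm opt})=\boldsymbol 0$. The equality case of (2.2) gives $m(\boldsymbol h)=m(\boldsymbol h_{\rm opt})$. □

Part (ii) corrects a sign and a factor $1/\sigma$ misprinted in [9, Theorem 3.2], in agreement with [9, (2.8)].

## 4 The Lanczos method

### 4.1 Convergence

By Lemma 2.1, it is enough to find one good Krylov vector on the sphere through $\boldsymbol h_{\rm opt}$. Write

$$a=\theta_1+\lambda_{\rm opt},\qquad b=\theta_n+\lambda_{\rm opt}=\|H_{\rm opt}\|_2.$$

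When $\boldsymbol g\not\perp\mathcal E_1$ and $\theta_1<\theta_n$, we have $0<a<b$, $\kappa=b/a$ and $\phi=(b+a)/(b-a)>1$.

**Lemma 4.1.** *Suppose $\boldsymbol g\not\perp\mathcal E_1$ and $\theta_1<\theta_n$. For each $\ell\ge0$, there is $\boldsymbol v\in\mathcal K_\ell(H,\boldsymbol g)$ such that*

$$m(\boldsymbol v)-m(\boldsymbol h_{\rm opt})\le\frac{2\|\boldsymbol g\|_2\|\boldsymbol h_{\rm opt}\|_2}{T_{\ell+1}(\phi)^2-1}.$$

*Proof.* Let $c=T_{\ell+1}(\phi)>1$, and define

$$p(x)=c-T_{\ell+1}\Big(\phi-\frac{2x}{b-a}\Big),\qquad s=\frac{\|p(H_{\rm opt})\boldsymbol h_{\rm opt}\|_2}{\|\boldsymbol h_{\rm opt}\|_2},\qquad \boldsymbol v=\frac1s\,p(H_{\rm opt})\boldsymbol h_{\rm opt}.$$

The polynomial $p$ maps $[a,b]$ into $[c-1,c+1]$, so $s$ also lies in $[c-1,c+1]$. Clearly $\|\boldsymbol v\|_2=\|\boldsymbol h_{\rm opt}\|_2$. Since $p(0)=0$, $\deg p=\ell+1$ and $H_{\rm opt}\boldsymbol h_{\rm opt}=-\boldsymbol g$, we have $\boldsymbol v\in\mathcal K_\ell(H,\boldsymbol g)$.

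For $t\in[c-1,c+1]$, we have $|t-s|\le2$ and $|1/s-1/t|\le2/(c^2-1)$. Hence

$$\Big(\frac ts-1\Big)^2=(t-s)\Big(\frac1s-\frac1t\Big)\frac ts\le\frac4{c^2-1}\cdot\frac ts.\tag{4.1}$$

Let $\mu_i\in[a,b]$ be the eigenvalues of $H_{\rm opt}$, and let $\xi_i$ be the coordinates of $\boldsymbol h_{\rm opt}$ in a corresponding orthonormal eigenbasis. The equality case of (2.2), followed by (4.1) with $t=p(\mu_i)$, gives

$$\begin{aligned}
m(\boldsymbol v)-m(\boldsymbol h_{\rm opt})
&=\frac12\sum_{i=1}^n\mu_i\xi_i^2\Big(\frac{p(\mu_i)}s-1\Big)^2\\
&\le\frac2{c^2-1}\sum_{i=1}^n\mu_i\xi_i^2\,\frac{p(\mu_i)}s
=\frac{2\,\boldsymbol h_{\rm opt}^{\rm T}H_{\rm opt}\boldsymbol v}{c^2-1}
=\frac{-2\,\boldsymbol g^{\rm T}\boldsymbol v}{c^2-1}.
\end{aligned}$$

Finally, $-\boldsymbol g^{\rm T}\boldsymbol v\le\|\boldsymbol g\|_2\|\boldsymbol v\|_2=\|\boldsymbol g\|_2\|\boldsymbol h_{\rm opt}\|_2$. □

The convergence theorem follows by rewriting the constant.

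**Theorem 4.1.** *Suppose $\boldsymbol g\not\perp\mathcal E_1$, and let $\boldsymbol h_\ell$ be any solution of (1.2). Then $\boldsymbol h_\ell=\boldsymbol h_{\rm opt}$ for all $\ell\ge\tau-1$. If $\theta_1<\theta_n$, then for all $\ell\ge0$,*

$$\frac a2\|\boldsymbol h_\ell-\boldsymbol h_{\rm opt}\|_2^2\ \le\ m(\boldsymbol h_\ell)-m(\boldsymbol h_{\rm opt})\ \le\ \frac{2\|\boldsymbol g\|_2\|\boldsymbol h_{\rm opt}\|_2}{T_{\ell+1}(\phi)^2-1}\ \le\ 2\|H_{\rm opt}\|_2\zeta_\ell^2,\tag{4.2}$$

*and in particular both bounds in (1.3) hold.*

*Proof.* For $\ell\ge\tau-1$, the subspace $\mathcal K_\ell(H,\boldsymbol g)$ is invariant under the nonsingular matrix $H_{\rm opt}$, and hence under its inverse. It thus contains the unique minimizer $\boldsymbol h_{\rm opt}=-H_{\rm opt}^{-1}\boldsymbol g$, so $\boldsymbol h_\ell=\boldsymbol h_{\rm opt}$.

The first inequality in (4.2) follows from (2.2). The second follows from Lemma 4.1, as $m(\boldsymbol h_\ell)\le m(\boldsymbol v)$. For the third, write $\phi=\cosh\omega$ with $\omega>0$, so that $e^\omega=\phi+\sqrt{\phi^2-1}$. Then

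$$\sqrt{T_{\ell+1}(\phi)^2-1}=\sinh\big((\ell+1)\omega\big)\ge e^{\ell\omega}\sinh\omega=e^{\ell\omega}\sqrt{\phi^2-1}.$$

Using $\|\boldsymbol h_{\rm opt}\|_2\le\|\boldsymbol g\|_2/a$ and then $(b-a)^2(\phi^2-1)=4ab$, we obtain

$$\frac{2\|\boldsymbol g\|_2\|\boldsymbol h_{\rm opt}\|_2}{T_{\ell+1}(\phi)^2-1}\le\frac{2\|\boldsymbol g\|_2^2\,e^{-2\ell\omega}}{a(\phi^2-1)}=2b\,\zeta_\ell^2.$$

The two ends of (4.2) give $\|\boldsymbol h_\ell-\boldsymbol h_{\rm opt}\|_2\le2\sqrt\kappa\,\zeta_\ell$. □

If $\theta_1=\theta_n$, then $\tau=1$ and the range $1\le\ell<\tau$ in (1.3) is empty. Theorem 4.1 therefore contains all of [9, Theorem 4.1].

### 4.2 Comparison with earlier bounds

Let $\varrho=e^{-\omega}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Remark 4.1.** The ratio of the intermediate bound in (4.2) to the bound $2\|H_{\rm opt}\|_2\zeta_\ell^2$ of [9] is exactly

$$\frac{a\|\boldsymbol h_{\rm opt}\|_2}{\|\boldsymbol g\|_2}\cdot\frac1{(1+\varrho^2+\dots+\varrho^{2\ell})^2}.$$

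The first factor is at most $1$. The second is less than $1$ for $\ell\ge1$, and decreases to $(1-\varrho^2)^2<16/\kappa$ as $\ell$ grows. The linear rate is thus unchanged, while for large $\kappa$ and $\ell\ge\sqrt\kappa$ the objective bound improves by a factor of order at least $\kappa$.

**Remark 4.2.** One cannot obtain (1.3) merely by replacing Bernstein's theorem in [9] with the usual Chebyshev estimate. That estimate bounds the distance from $\boldsymbol h_{\rm opt}$ to the Krylov subspace by $2\|\boldsymbol h_{\rm opt}\|_2\varrho^{\ell+1}$ (see [10]). Inserted into [9, Lemma 4.2], it gives the objective bound $8b\|\boldsymbol h_{\rm opt}\|_2^2\varrho^{2\ell+2}$. This exceeds the bound in (1.3) by a factor approaching $16$ as $\kappa\to\infty$ and $a\|\boldsymbol h_{\rm opt}\|_2/\|\boldsymbol g\|_2\to1$.

Carmon and Duchi [3] rescale the Chebyshev vector into the ball of radius $\|\boldsymbol h_{\rm opt}\|_2$. They distinguish two cases according to its length, and estimate separately a quadratic error and an error in the norm. In our indexing, they obtain

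$$m(\boldsymbol h_\ell)-m(\boldsymbol h_{\rm opt})\le36\,[m(\boldsymbol 0)-m(\boldsymbol h_{\rm opt})]\,e^{-4(\ell+1)/\sqrt\kappa}.$$

This does not imply (1.3), even with $\varrho^{2\ell+2}$ in place of the exponential. Indeed,

$$m(\boldsymbol 0)-m(\boldsymbol h_{\rm opt})=\frac12\boldsymbol h_{\rm opt}^{\rm T}H_{\rm opt}\boldsymbol h_{\rm opt}+\frac{\lambda_{\rm opt}}6\|\boldsymbol h_{\rm opt}\|_2^2$$

is unbounded as $\lambda_{\rm opt}$ grows with $H_{\rm opt}$ and $\boldsymbol g$ fixed, whereas the bounds in (1.3) do not change. On other instances their bound can be the smaller one, and we do not treat their sublinear estimates.

In Lemma 4.1, the Kantorovich-type inequality (4.1) handles the polynomial error and the normalization together. The resulting prefactor $\|\boldsymbol g\|_2\|\boldsymbol h_{\rm opt}\|_2$ has a counterpart in [10], in a bound for the conjugate gradient error of the shifted linear system.

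**Remark 4.3.** The notation and convergence proof of [9] use polynomials of degree at most $\ell$, as in (1.2), while the algorithm there is written with $\ell$ basis vectors. The bounds (1.3) must be read with the former convention. For example, take $H=\operatorname{diag}(3,8)$, $\boldsymbol g=[1,1]^{\rm T}$ and $\sigma=36/\sqrt{97}$. Then $\lambda_{\rm opt}=1$, $\boldsymbol h_{\rm opt}=-[1/4,1/9]^{\rm T}$, $\tau=2$ and $2\sqrt\kappa\,\zeta_1=3\sqrt2/72$. But the distance from $\boldsymbol h_{\rm opt}$ to $\operatorname{span}\{\boldsymbol g\}$ is $5\sqrt2/72$. For an iterate built from $k$ Lanczos vectors, Theorem 4.1 applies with $\ell=k-1$. The assertion $\boldsymbol h_\tau=\boldsymbol h_{\rm opt}$ holds under either convention.

## 5 Conclusions

We proved the convergence theorem of [9] under its original assumption $\boldsymbol g\not\perp\mathcal E_1$ and with its original constants. The proof consists of completing a square, normalizing one Chebyshev vector, and applying the scalar inequality (4.1). It uses no best approximation theorem, no secular equation and no optimality conditions for the projected problem, and it yields the sharper bound in (4.2). We also obtained the QEP characterization of [9], for every instance of the model, by writing $G(\lambda_{\rm opt})$ as a Gram matrix.
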